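\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}

\title{Size-independent linear convergence of the distributed dual gradient
method: the critical dimension is five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necoara and Nedelcu proved a global error bound for the dual of a linearly
constrained separable problem with smooth strongly convex costs, and deduced
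linear convergence of a distributed dual gradient method. Their constant, like
any Euclidean constant valid on the same region, can grow polynomially with the
number of nodes while all local data stay fixed. In this paper we remove this
dependence. On networks whose balls of radius $r$ have $O(r^D)$ nodes we prove an
error bound in the maximum norm with a size-independent constant. For $D<5$ we
then show that the unmodified method converges linearly at every node, with a
rate and an initial delay that do not depend on the size of the network. No
Slater, rank or strict complementarity condition is needed. The threshold is
sharp: for every $D>5$ there are uniformly well conditioned problems on which
both the delay and the overshoot of the multipliers are polynomial in the size.
\end{abstract}

\section{Introduction}

Rate control in communication networks, power dispatch and predictive control of
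interconnected systems all lead to separable convex problems with sparse linear
constraints. Dual decomposition suits such problems, because each agent reacts
to the prices of its own constraints and each price reacts to its own agents.
The work of a node in one iteration does not change when the network is
enlarged. For the method to scale, the same should be true of the number of
iterations.

Linear convergence of dual ascent near the solution set goes back to Luo and
Tseng \cite{LT}. For the related method of Dykstra, Deutsch and Hundal \cite{DH}
obtained an asymptotic factor determined by the constraint normals. Necoara and
Nedelcu \cite{NN14,NN15}, building on \cite{WL} and on the local step sizes of
\cite{BNOT}, proved a \emph{global} error bound and \emph{global} linear
convergence of a distributed dual gradient method, for constraint matrices of any
rank. Later work derived the rates from quadratic growth and accelerated them by
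restarts \cite{NNG,NP,FQ}. Further error bounds and estimates of Hoffman
constants appear in \cite{ZL,PVZ,TPVZ}. The global rates in
\cite{NN14,NN15,WL,NNG,NP,FQ} depend on a Euclidean constant that must be valid
on a ball or a level set containing all the iterates. With inequality
constraints, even the best such constant can be of order $\sqrt M$ or more for
$M$ identical agents (Section~\ref{sec:mot}). The resulting guarantees are then
no better than $\sqrt M$ iterations per digit, or $M^{1/4}$ with acceleration.

Size-independent rates are known in more special situations. For equality
constraints, optimal rates are expressed through singular values \cite{SCKR,Y+}.
Diagonal dominance gives contraction in the maximum norm \cite{BT}. Locality of
the \emph{solution} with respect to the data is studied in \cite{RT} for network
flows, and in \cite{SAZ} under linear independence of the active constraints. For
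linear programs, \cite{CHTV} gives a first order method governed by a condition
measure of the matrix, with additional polynomial factors in the dimensions. To
the best of our knowledge, no size-independent global estimate is known for the
method of \cite{NN14} with general linear inequalities.

The obstacle is that the method is nonexpansive only in the Euclidean norm. Small
errors at many nodes may gather into one very large multiplier of an inactive
constraint, which may then decrease only at bounded speed. We show that the
growth dimension $D$ of the network decides whether this can happen.

\medskip\noindent\textit{Contribution.} Let $L$ be the largest condition number of
a local cost, $h$ a Hoffman constant of the constraints active at the solution,
$\delta$ the smallest positive slack, and $B$ the initial dual error in the
maximum norm.
\begin{itemize}
\item[(i)] For every $D$ we prove a dual error bound in the maximum norm whose
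constant does not involve the size of the network (Theorem~\ref{th:eb}).
\item[(ii)] For $D<5$ we prove that, in the algorithm of \cite{NN14}, every
primal error, dual error and constraint violation is at most
$B\exp(-k/(6Lh^2))$ for all $k\ge k_0$. The delay $k_0$ is polynomial in $L$, $h$,
$B/\delta$ and the growth constant, and is independent of the size
(Theorem~\ref{th:main}).
\item[(iii)] For every $D>5$ we show that no such statement holds
(Theorem~\ref{th:low}). The case $D=5$ is left open.
\item[(iv)] If the nodes know bounds on the parameters, a simple modification
reaches accuracy $\epsilon$ at every node in $O(\sqrt L\,h\log(B/\epsilon))$
iterations after a size-independent delay, in every dimension
(Corollary~\ref{cor:acc}).
\end{itemize}

Some of the tools are borrowed. Energy estimates with exponential weights follow
Agmon and Davies \cite{Ag,Da}. The idea of gaining one dimension by adapting a
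cutoff function to the data appears, for elliptic equations, in the work of Bella
and Sch\"affner \cite{BS}. The decay of the inverse of a sparse matrix is obtained
by polynomial approximation, as in \cite{DMS}.

\medskip\noindent\textit{Paper Outline.} Section~\ref{sec:form} describes the
problem and the algorithm. Section~\ref{sec:eb} contains the error bound and
Section~\ref{sec:lin} the convergence analysis. The counterexample is given in
Section~\ref{sec:low}. Section~\ref{sec:impl} discusses implementation and
acceleration.

\medskip\noindent\textit{Notations.} We write $\|\cdot\|$ for the Euclidean and
spectral norms and $\|\cdot\|_\infty$ for the maximum norm. The corresponding
distances to a set are $\dist$ and $\dist_\infty$. The projection onto $X$ is
$[\cdot]_X$. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and is
zero elsewhere. A \emph{box} is a product of closed, possibly unbounded,
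intervals.

\section{Problem formulation}\label{sec:form}

We study the problem
\begin{equation}\label{eq:prob}
f^*=\min_{z_i\in\R^{n_i}}\ \sum_{i=1}^M f_i(z_i)\qquad
\text{s.t.}\quad Az=b,\quad Cz\le c,
\end{equation}
with $p$ equalities and $q$ inequalities. Let $G$ stack $A$ and $C$, let $g$ stack
$b$ and $c$, and put $m=p+q$ and $\DD=\R^p\times\R^q_+$. The block of columns of
agent $i$ is $G_i$.

\begin{assumption}\label{as:f}
Each $f_i$ is $\sigma_i$-strongly convex with $L_i$-Lipschitz gradient, and
\eqref{eq:prob} is feasible.
\end{assumption}

The \emph{network} is a bipartite graph whose vertices are the agents $i$ and the
rows $j$ of $G$. It has an edge $i\sim j$ whenever $G_{ji}\neq0$. As in
\cite{NN14}, further edges are allowed. Agents without neighbours are discarded.
We denote the graph distance by $\rho$ and the closed balls by $\Bc(o,r)$.

\begin{assumption}\label{as:g}
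There are $V,D\ge1$ such that every ball of radius $r\ge1$ has at most $Vr^D$
vertices.
\end{assumption}

Both assumptions are in force throughout. The Lagrangian
$\sum_if_i(z_i)+\langle\lambda,Gz-g\rangle$ has a unique minimizer $z(\lambda)$.
Its minimum value is the dual function $d(\lambda)$, and
$\nabla d(\lambda)=Gz(\lambda)-g$. Since the constraints are linear, the set
$\Lambda^*$ of maximizers of $d$ on $\DD$ is nonempty and the maximum is $f^*$.
Let $W$ be diagonal with positive entries
$w_j\ge\sum_{i\sim j}\|G_i\|^2/\sigma_i$. The choice in \cite{NN14} is equality.

\begin{center}
\fbox{\parbox{9cm}{
\centerline{\textbf{Algorithm (DG)} \cite{NN14}}
\smallskip
Choose $\lambda^0\in\DD$. For $k\ge0$:
\begin{enumerate}
\item $z^k=z(\lambda^k)$,
\item $\lambda^{k+1}=[\lambda^k+W^{-1}(Gz^k-g)]_\DD$.
\end{enumerate}}}
\end{center}

We measure all quantities in local units: $z_i$ is multiplied by
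$\sqrt{\sigma_i}$, constraint $j$ is divided by $\sqrt{w_j}$, and $\lambda_j$ is
multiplied by $\sqrt{w_j}$. This does not alter the algorithm. In the new units
$W=I$, each $f_i$ is $1$-strongly convex, and its gradient is Lipschitz with
constant $L=\max_iL_i/\sigma_i$. With $a_{ij}=\|G_i\|^2/(\sigma_iw_j)$, computed
in the old units, the new matrix satisfies
\begin{equation}\label{eq:a}
\|G_i^Tx\|^2\le\sum_{j\sim i}a_{ij}x_j^2\quad\forall x\in\R^m,
\qquad\sum_{i\sim j}a_{ij}\le1 .
\end{equation}
In particular $\|G\|\le1$. The gradient map is
$\nabla^+d(\lambda)=[\lambda+\nabla d(\lambda)]_\DD-\lambda$.

Let $z^*$ solve \eqref{eq:prob} and let $s=g-Gz^*$. We split the rows into the
inactive set $\Ic=\{j:s_j>0\}$ and the active set $\Ac=\{j:s_j=0\}$. Our estimates
use three more numbers:
\begin{itemize}
\item $\delta>0$ is a lower bound on $s_j$ for $j\in\Ic$;
\item $h\ge1$ satisfies $\|x\|\le h\|G^Tx\|$ for every $x$ supported on a linearly
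independent set of active rows;
\item $B$ is an upper bound on the initial distance to $\Lambda^*$ in the maximum
norm.
\end{itemize}
Such numbers always exist. If the active rows are independent, $h$ can be taken
as the reciprocal of their smallest singular value. We call a quantity
\emph{size-free} if it is at most
\[
\bigl(2VLh(1+B/\delta)\bigr)^{c(D)}
\]
for an exponent $c(D)$ that depends only on $D$. Replacing $f_i(z_i)$ by
$\delta^{-2}f_i(\delta z_i)$ and $g$ by $g/\delta$ divides $z$, $\lambda$ and $s$
by $\delta$. We may therefore take $\delta=1$ in proofs.

Fix $\lambda^*\in\Lambda^*$, let $\tilde f_i$ be the conjugate of $f_i$, and set
\[
F_i(y)=\tilde f_i(-G_i^T\lambda^*-y)-\tilde f_i(-G_i^T\lambda^*)
+\langle z_i^*,y\rangle .
\]
The function $F_i$ is $1/L$-strongly convex, has a $1$-Lipschitz gradient, and
attains its minimum value $0$ at the origin. For $\lambda\in\DD$ we write
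\[
e=\lambda-\lambda^*,\qquad y_i=G_i^Te,\qquad
\xi_i=\nabla F_i(y_i)=z_i^*-z_i(\lambda).
\]
Since $s_j\lambda_j^*=0$ for all $j$, the dual gap is a sum of nonnegative local
terms:
\begin{equation}\label{eq:gap}
\Phi(\lambda):=f^*-d(\lambda)=\sum_iF_i(y_i)+\sum_js_j\lambda_j,
\qquad\nabla\Phi(\lambda)=G\xi+s .
\end{equation}
Hence $\Lambda^*=\{\lambda\in\DD:G^T\lambda=G^T\lambda^*,\ \lambda_\Ic=0\}$.
Moreover,
\begin{equation}\label{eq:F}
\|y_i\|^2\le2LF_i(y_i),\qquad\|\xi_i\|^2\le2F_i(y_i),\qquad
\|z(\lambda)-z^*\|\le\dist(\lambda,\Lambda^*).
\end{equation}

\subsection{Motivation}\label{sec:mot}

A chain of subsystems has $D=1$ and a planar lattice has $D=2$. A prediction
horizon adds one dimension, so predictive control of a three-dimensional lattice
has $D=4$. In these examples $V$ depends neither on the number of subsystems nor
on the horizon. Also, every finite network satisfies Assumption~\ref{as:g} with
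$D=1$ and $V$ equal to its number of vertices. Thus no problem covered by
\cite{NN14} is excluded.

The following example shows that sharpening the Euclidean constant cannot give a
size-free result. In the original units, take $M$ uncoupled agents with cost
$\frac12(z_i-1)^2$ and constraints $z_i\le0$, $-z_i\le1$. Then $W=2I$, and the
optimal multipliers of each agent are $(1,0)$. From $\lambda^0=0$, the analysis in
\cite{NN14} needs an error bound on the ball of radius $\sqrt M$ around
$\lambda^*$. Change the multipliers of one agent in $\lambda^*$ to $(1+t,t)$, with
$t=\sqrt{M/2}$. The new point has distance $\sqrt M$ from $\lambda^*$, gradient map
of norm $1/2$, and dual gap $t$. So the error bound and quadratic growth constants
are both at least of order $\sqrt M$, although (DG) behaves exactly as for $M=1$.

\section{Error bound property in the maximum norm}\label{sec:eb}

We begin with a growth estimate in which only the largest inactive multiplier
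enters. The first part of its proof is the classical argument for Hoffman's bound
by sign-compatible vectors; see \cite{Ho,CHTV}.

\begin{lemma}\label{lem:qg}
For $\lambda\in\DD$ and $\lambda^*\in\Lambda^*$ there is $\bar\lambda\in\Lambda^*$,
lying componentwise between $\lambda$ and $\lambda^*$, such that
\[
\|\lambda-\bar\lambda\|^2\le
4h^2\max\{L,\|\lambda_\Ic\|_\infty/\delta\}\,\Phi(\lambda).
\]
\end{lemma}

\begin{proof}
Let $u=(\lambda^*-\lambda)_\Ac$. Among the vectors that lie componentwise between
$0$ and $u$ and satisfy $G^Tx=G^Tu$, let $x$ have least norm. Consider the
polyhedron
\[
\Pi=\{x':\ G^Tx'=G^Tu,\ \ x'_jx_j\ge0\ \forall j,\ \ x_j'=0\text{ if }x_j=0\}.
\]
If $\Pi$ had a recession direction $\nu\ne0$, then $x-t\nu$ would be admissible
and shorter than $x$ for small $t>0$. So $\Pi$ is a polytope. Its vertices are
supported on independent active rows, and $x$ is a convex combination of them.
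Therefore
\[
\|x\|\le h\|G^Tu\|\le h(\|y\|+\|\lambda_\Ic\|).
\]
The point $\bar\lambda=\lambda_\Ac+x$ lies between $\lambda$ and $\lambda^*$ and
belongs to $\Lambda^*$. It satisfies
$\|\lambda-\bar\lambda\|^2\le2h^2\|y\|^2+3h^2\|\lambda_\Ic\|^2$. We conclude by
\eqref{eq:gap}, \eqref{eq:F} and
$\|\lambda_\Ic\|^2\le\|\lambda_\Ic\|_\infty\langle s,\lambda\rangle/\delta$.
\end{proof}

For a box $X$ with $\lambda^*\in X\subseteq\DD$, put
$T_X(\lambda)=[\lambda+\nabla d(\lambda)]_X$. Algorithm (DG) iterates $T_\DD$.
Since $\Phi$ is convex with $1$-Lipschitz gradient, $T_X$ is nonexpansive, it
fixes the points of $\Lambda^*\cap X$, and by \cite[Lemma 2.3]{BeT}
\begin{equation}\label{eq:fejer}
\|T_X(\lambda)-\bar\lambda\|^2\le\|\lambda-\bar\lambda\|^2-2\Phi(T_X(\lambda))
\qquad\forall\lambda\in X,\ \bar\lambda\in\Lambda^*\cap X .
\end{equation}
The map is also \emph{local}: the $j$th component of $T_X^k(\lambda)$ depends only
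on the components of $\lambda$ in $\Bc(j,2k)$. The next lemma reduces size-free
convergence to boundedness in the maximum norm.

\begin{lemma}\label{lem:bdd}
Let $X$ be a box with $\lambda^*\in X\subseteq\DD$, and let $0<\beta\le B$. Consider
the orbits $\lambda^k=T_X^k(\lambda^0)$ with $\lambda^0\in X$ and
$\|\lambda^0-\lambda^*\|_\infty\le\beta$. Suppose that all of them satisfy
$\sup_k\|\lambda^k-\lambda^*\|_\infty\le\Gamma\beta$, with $\Gamma$ size-free. Then
each converges to some $\lambda^\infty\in\Lambda^*$, and there is a size-free $k_0$
such that for $k\ge k_0$
\[
\max\Bigl\{\max_i\|z_i(\lambda^k)-z_i^*\|,\ \|\lambda^{k+1}-\lambda^k\|_\infty,\
\|\lambda^k-\lambda^\infty\|_\infty\Bigr\}\le\beta\exp\Bigl(-\frac{k}{6Lh^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $\delta=1$, and fix $k$ and a vertex $o$. Let $\hat\lambda^0$ agree with
$\lambda^0$ on $\Bc(o,2k+2)$ and with $\lambda^*$ elsewhere. Its orbit
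$\hat\lambda^t$ is one of those in the statement. The distances
$r_t=\dist(\hat\lambda^t,\Lambda^*\cap X)$ are nonincreasing, and
\[
r_0\le R:=\beta V^{1/2}(2k+2)^{D/2},\qquad
\|\hat\lambda^t_\Ic\|_\infty\le\min\{\Gamma B,r_t\}.
\]
Put $\kappa_t=h^2\max\{L,\min\{\Gamma B,r_t\}\}\ge1$. Lemma~\ref{lem:qg} and
\eqref{eq:fejer} give $(1+1/(2\kappa_t))r_{t+1}^2\le r_t^2$, and hence
$r_{t+1}\le r_t\exp(-1/(5\kappa_t))$. After
$t_1=\lceil5h^2(L+\Gamma B)\ln(1+R)\rceil$ iterations we have $r_t\le1$, so that
$\kappa_t=Lh^2$ from then on. Thus
\[
r_k\le R\exp\Bigl(-\frac{k-t_1}{5Lh^2}\Bigr).
\]
Both $t_1$ and $\ln(R/\beta)$ are at most a size-free multiple of $\ln(k+2)$.
Consequently, for $k$ beyond a size-free $k_0$,
\[
r_k\le\frac{\beta}{14Lh^2}\exp\Bigl(-\frac{k}{6Lh^2}\Bigr).
\]
If $o$ is an agent, locality and \eqref{eq:F} give
$\|z_o(\lambda^k)-z_o^*\|\le r_k$. If $o$ is a row, locality and nonexpansiveness
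give $|\lambda_o^{k+1}-\lambda_o^k|\le2r_k$. Summing the last bound over the
iterations from $k$ on, and using $\sum_{t\ge0}\exp(-t/(6Lh^2))\le7Lh^2$, we obtain
the limit $\lambda^\infty$ and the third estimate. Finally, \eqref{eq:fejer} implies
$\Phi(\lambda^k)\to0$, so $\lambda^\infty\in\Lambda^*$.
\end{proof}

We can now state the error bound. It holds in every dimension.

\begin{theorem}\label{th:eb}
There is a size-free $\Theta$ such that
\[
\dist_\infty(\lambda,\Lambda^*)\le\Theta\,\|\nabla^+d(\lambda)\|_\infty
\qquad\text{for all }\lambda\in\DD\text{ with }\dist_\infty(\lambda,\Lambda^*)\le B .
\]
\end{theorem}

\begin{proof}
Let $\beta=\dist_\infty(\lambda,\Lambda^*)>0$ be attained at $\lambda^*$, and let
$X=\{x\in\DD:\|x-\lambda^*\|_\infty\le\beta\}$. Lemma~\ref{lem:bdd} applies with
$\Gamma=1$. For some size-free $k\ge1$ we thus have
$\dist_\infty(T_X^k(\lambda),\Lambda^*)\le\beta/2$, which gives
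$\beta\le2\|T_X^k(\lambda)-\lambda\|_\infty$.

For $t\le k$, the map $T_X^t$ is Lipschitz on $X$ in the maximum norm with constant
$V^{1/2}(2k)^{D/2}$. Indeed, to compare the $j$th components of two images we may
make the two arguments equal outside $\Bc(j,2k)$, and then use nonexpansiveness.
Applying this to $\lambda$ and $T_X(\lambda)$ for $t=0,\dots,k-1$, we get
\[
\beta\le2kV^{1/2}(2k)^{D/2}\,\|T_X(\lambda)-\lambda\|_\infty .
\]
Since $\lambda\in X\subseteq\DD$ and both sets are boxes, each component of
$T_X(\lambda)-\lambda$ is at most the corresponding component of
$\nabla^+d(\lambda)$ in absolute value.
\end{proof}

\section{Linear convergence below dimension five}\label{sec:lin}

To apply Lemma~\ref{lem:bdd} to (DG) we must bound its iterates in the maximum
norm. This is the main step of the paper. We take $\delta=1$ in
Sections~\ref{sec:w} and~\ref{sec:mp}.

\subsection{Weighted estimates}\label{sec:w}

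We first isolate the directions in which the multipliers may fail to be unique.
Let
\[
\Kc=\{\nu\in\R^m:G^T\nu=0,\ \nu_\Ic=0\},
\]
and let $P$ be the orthogonal projector onto $\Kc^\perp$. A \emph{circuit} is a
minimal linearly dependent set of active rows. The relation ``equal, or contained
in a common circuit'' is an equivalence relation on the rows
\cite[Section 4.1]{Ox}. We call its classes \emph{clusters}. A \emph{step} is a
pair of distinct rows with a common adjacent agent, and a \emph{chain} is a
sequence of consecutive steps.

\begin{lemma}\label{lem:cl}
Any two rows of a cluster are joined, inside the cluster, by a chain of at most
$h^2$ steps. If $\omega\in\R^m$ is constant on each cluster, then
$\operatorname{diag}(\omega)$ maps $\Kc$ into $\Kc$ and commutes with $P$.
\end{lemma}

\begin{proof}
Take a circuit with $n\ge2$ rows and a unit vector $\nu\in\Kc$ supported on it.
Delete an entry of least modulus on the circuit; this modulus is at most
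$n^{-1/2}$. The remaining vector $\nu'$ has independent support, so
\[
\sqrt{1-1/n}\le\|\nu'\|\le h\|G^T\nu'\|\le hn^{-1/2}.
\]
Hence $n-1\le h^2$. A circuit is connected by steps. Otherwise it would split into
two parts acting on disjoint sets of agents, and each part would be dependent.
This proves the first claim.

The space $\Kc$ is spanned by vectors supported on circuits, and each of them is an
eigenvector of $\operatorname{diag}(\omega)$. As this matrix is symmetric, the
second claim follows.
\end{proof}

A \emph{$\theta$-weight} is a positive function $\omega$ on the rows that is
constant on clusters and satisfies $\omega_j\le(1+\theta)\omega_{j'}$ for every step
$(j,j')$. We extend it to the agents by $\omega_i=\min_{j\sim i}\omega_j$, and define
\[
\|x\|_\omega^2=\sum_j\omega_jx_j^2,\qquad
\|\xi\|_\omega^2=\sum_i\omega_i\|\xi_i\|^2,\qquad
\Phi_\omega(\lambda)=\sum_i\omega_iF_i(y_i)+\sum_j\omega_js_j\lambda_j .
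\]
Lemma~\ref{lem:cl}, applied to $\sqrt\omega$, and \eqref{eq:a} give
\begin{equation}\label{eq:wn}
\|Px\|_\omega\le\|x\|_\omega,\qquad
\sum_i\omega_i\|G_i^Tx\|^2\le\|x\|_\omega^2 .
\end{equation}
A row $j$ is \emph{flat} for $\omega$ if $\omega_{j'}=\omega_j$ for every step
$(j,j')$. The next lemma gives weighted forms of the two standard inequalities for
a gradient step. Flat rows do not contribute to the error term in the second one.

\begin{lemma}\label{lem:en}
Let $\omega$ be a $\theta$-weight, $\lambda\in\DD$, $\lambda^+=T_\DD(\lambda)$,
$v=\lambda^+-\lambda$ and $e^+=\lambda^+-\lambda^*$. Then
\begin{align}
\Phi_\omega(\lambda^+)+\tfrac14\|v\|_\omega^2
&\le(1+2\theta^2)\Phi_\omega(\lambda),\label{eq:e1}\\
\|e^+\|_\omega^2+2\Phi_\omega(\lambda^+)
&\le\|e\|_\omega^2+\theta^2\sum_{j\ \mathrm{not\ flat}}\omega_j(Pe^+)_j^2 .
\label{eq:e2}
\end{align}
\end{lemma}

\begin{proof}
Consider the linear form
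\[
E(x)=\sum_j\omega_j(G\xi)_jx_j-\sum_i\omega_i\langle\xi_i,G_i^Tx\rangle
=\sum_i\bigl\langle\xi_i,G_i^T\bigl((\omega_j-\omega_i)x_j\bigr)_j\bigr\rangle .
\]
By Lemma~\ref{lem:cl} it vanishes on $\Kc$, so $E(x)=E(Px)$. For $j\sim i$ we have
$0\le\omega_j-\omega_i\le\theta\omega_i$, and the difference is zero if $j$ is flat.
Thus \eqref{eq:a} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:E}
|E(x)|\le\theta\|\xi\|_\omega
\Bigl(\sum_{j\ \mathrm{not\ flat}}\omega_jx_j^2\Bigr)^{1/2}.
\end{equation}
The projection onto $\DD$ acts componentwise. Hence, for every $x\in\DD$ and every
$j$,
\begin{equation}\label{eq:vi}
\bigl(v_j+(G\xi)_j+s_j\bigr)(\lambda_j^+-x_j)\le0 .
\end{equation}
Smoothness of $F_i$ gives, with $y_i^+=G_i^Te^+$,
\begin{equation}\label{eq:sm}
F_i(y_i^+)\le F_i(y_i)+\langle\xi_i,G_i^Tv\rangle+\tfrac12\|G_i^Tv\|^2 .
\end{equation}
Sum \eqref{eq:sm} with weights $\omega_i$, and \eqref{eq:vi} for $x=\lambda$ with
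weights $\omega_j$. By \eqref{eq:wn} and \eqref{eq:E},
\[
\Phi_\omega(\lambda^+)-\Phi_\omega(\lambda)\le-\tfrac12\|v\|_\omega^2-E(v)
\le-\tfrac14\|v\|_\omega^2+\theta^2\|\xi\|_\omega^2 .
\]
Since $\|\xi\|_\omega^2\le2\Phi_\omega(\lambda)$, this proves \eqref{eq:e1}.

Convexity and smoothness of $F_i$ also give
$F_i(y_i)+\frac12\|\xi_i\|^2\le\langle\xi_i,y_i\rangle$. Together with
\eqref{eq:sm}, this implies
\[
\langle\xi_i,y_i^+\rangle\ge
F_i(y_i^+)+\tfrac12\|\xi_i\|^2-\tfrac12\|G_i^Tv\|^2 .
\]
Using \eqref{eq:vi} for $x=\lambda^*$, the identity $s_je_j^+=s_j\lambda_j^+$ and
\eqref{eq:wn}, we find
\begin{align*}
\|e^+\|_\omega^2-\|e\|_\omega^2
&=-\|v\|_\omega^2+2\sum_j\omega_jv_je_j^+\\
&\le-\|v\|_\omega^2-2\sum_i\omega_i\langle\xi_i,y_i^+\rangle
-2\sum_j\omega_js_j\lambda_j^+-2E(e^+)\\
&\le-2\Phi_\omega(\lambda^+)-\|\xi\|_\omega^2-2E(Pe^+).
\end{align*}
Now \eqref{eq:e2} follows from \eqref{eq:E} and the inequality $2ab-a^2\le b^2$.
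\end{proof}

We also need a weighted error bound. It is quadratic for small components and
linear for large ones. Put $\psi(t)=\min\{t^2,|t|\}$.

\begin{lemma}\label{lem:fr}
There is a size-free $C_1\ge1$ such that, for every $\theta$-weight with
$\theta\le1/(2h^2)$,
\[
\sum_j\omega_j\psi\bigl((Pe)_j\bigr)\le C_1\Phi_\omega(\lambda)
\qquad\forall\lambda\in\DD .
\]
\end{lemma}

\begin{proof}
For $j\in\Ic$ we have $(Pe)_j=\lambda_j$ and $\psi(\lambda_j)\le s_j\lambda_j$. It
remains to treat $x=(Pe)_\Ac$. Let $H$ be $G$ with its inactive rows replaced by
zero. Then $x$ lies in the range of $H$, and $u:=H^Tx=y-G^T\lambda_\Ic$. Every vector
in the range of $H^T$ has a preimage supported on independent active rows. So the
nonzero singular values of $H$ lie in $[1/h,1]$, and
\[
x=\sum_{t\ge0}(I-HH^T)^tHu .
\]
The matrix $(I-HH^T)^tH$ has norm at most $(1-h^{-2})^t$, and its $(j,i)$ block
vanishes when $\rho(j,i)>2t+1$. Therefore
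\[
|x_j|\le\sum_iK_{ji}\Bigl(\|y_i\|+\sum_{j'\sim i,\ j'\in\Ic}\lambda_{j'}\Bigr),
\qquad K_{ji}=h^2\exp\Bigl(-\frac{\rho(j,i)-1}{2h^2}\Bigr).
\]
We have $\omega_j\le(1+\theta)^{(\rho(j,i)+1)/2}\omega_i$. Assumption~\ref{as:g} then
gives $\sum_iK_{ji}\le S$ and $\sum_j\omega_jK_{ji}\le S\omega_i$, where
\[
S=Vh^2\sum_{r\ge1}r^D\exp\Bigl(\frac{3-r}{4h^2}\Bigr)
\]
is size-free. If $|t|\le a+b$ with $a,b\ge0$, then $\psi(t)\le4a^2+2b$. Combining
this with the Cauchy--Schwarz inequality, and using that degrees are at most $V$,
we obtain
\[
\sum_j\omega_j\psi(x_j)\le4S^2\sum_i\omega_i\|y_i\|^2
+2SV\sum_{j\in\Ic}\omega_j\lambda_j .
\]
By \eqref{eq:F}, the lemma holds with $C_1=8S^2L+2SV+1$.
\end{proof}

\subsection{A maximum principle}\label{sec:mp}

Here is the idea of the next proof. For a weight that varies on the length scale
$\ell$, the error term in \eqref{eq:e2} is harmless except at rows where the error
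exceeds a multiple of $\ell^2$. Each such row uses an amount of order $\ell^4$ from
a budget of order $\ell^D$, so a ball of radius $\ell$ contains $O(\ell^{D-4})$ of
them. For $D<5$ they are too few to form a path across the ball. The weight can
then be made flat at all of them and still decay.

\begin{theorem}\label{th:mp}
Let $D<5$. There is a size-free $\Gamma$ such that, whenever $\lambda^*\in\Lambda^*$
and $\|\lambda^0-\lambda^*\|_\infty\le\beta\le B$, the iterates of (DG) satisfy
$\|\lambda^k-\lambda^*\|_\infty\le\Gamma\beta$ for all $k\ge0$.
\end{theorem}

\begin{proof}
The connected components evolve independently, so we assume that the network is
connected. Write $e^k=\lambda^k-\lambda^*$, $x^k=Pe^k$ and $\eta=1/(16h^2)$. The
letter $\ell$ will denote a power of two. A row $j$ is \emph{$\ell$-high} if
\[
|x_j^k|>\ell^2/C_1\quad\text{for some }k\ge\ell^2 .
\]
A row is \emph{$\ell$-marked} if it is within distance $2$ of an $\ell$-high row.
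Consider the property
\begin{center}
$\mathcal S(\ell)$: \ for every row $o$, the ball $\Bc(o,\ell)$ contains at most
$\eta\ell$ rows that are $\ell$-marked.
\end{center}
Since $\|x^k\|\le\|e^0\|$, there are no $\ell$-high rows when $\ell$ is large
enough, and then $\mathcal S(\ell)$ holds. We shall descend from such a scale,
which may depend on the size, to a size-free one. In Steps 1--3 we assume
$\mathcal S(\ell)$, $\ell\ge4h^2$ and $\ell^2\ge8C_1$. We put $\theta=1/\ell$ and fix
a row $o$.

\smallskip\noindent\emph{Step 1: the weight.} Call a step \emph{free} if its two
rows are both $\ell$-marked or lie in the same cluster. Let $\tau(j)$ be the least
number of non-free steps in a chain from $o$ to $j$, and set
\[
\omega_j=(1+\theta)^{-\tau(j)} .
\]
By Lemma~\ref{lem:cl} this is a $\theta$-weight. Every $\ell$-high row is flat for it,
and $\omega_o=1$. Since $\tau(j)\le\rho(o,j)/2$, we have $\omega_j\ge1/3$ for the rows
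of $\Bc(o,2\ell)$.

To bound $\omega_j$ from above, take an optimal chain from $o$ to $j$ without
repeated rows. Cut it into consecutive pieces, ending each piece when it first
reaches distance $\ell$ from its own initial row. Distances between rows are even,
so there are at least $\lfloor\rho(o,j)/\ell\rfloor$ complete pieces, and each lies
in the ball of radius $\ell$ around its initial row.

Suppose that a complete piece has $n$ steps between different clusters. Clusters
have diameter at most $2h^2$, so $\ell\le2n+2h^2(n+1)$. Hence
$n\ge\ell/(8h^2)=2\eta\ell$. Those among these $n$ steps that are free start at
distinct marked rows. By $\mathcal S(\ell)$ there are at most $\eta\ell$ of them. Thus
$\tau(j)\ge\eta\ell\lfloor\rho(o,j)/\ell\rfloor$. As $(1+\theta)^\ell\ge2$, we get
\begin{equation}\label{eq:mass}
\sum_j\omega_j\le C_2\ell^D,\qquad C_2=V\sum_{t\ge0}2^{-\eta t}(t+1)^D,
\end{equation}
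and $C_2$ is size-free.

\smallskip\noindent\emph{Step 2: the energy estimate.} Let
$U_k=\|e^k\|_\omega^2+\sum_{t=1}^k\Phi_\omega(\lambda^t)$. By \eqref{eq:e2} and
\eqref{eq:wn}, we always have $(1-\theta^2)U_{k+1}\le U_k$.

Now let $k+1\ge\ell^2$. A row $j$ that is not flat is not $\ell$-high, so
$(x_j^{k+1})^2\le(\ell^2/C_1)\psi(x_j^{k+1})$. By Lemma~\ref{lem:fr}, the last term in
\eqref{eq:e2} is then at most $\Phi_\omega(\lambda^{k+1})$. Hence $U_{k+1}\le U_k$ for
these $k$. Since $(1-\theta^2)^{-\ell^2}\le4$, it follows from \eqref{eq:mass} that
\begin{equation}\label{eq:U}
\|e^k\|_\omega^2+\sum_{t=1}^k\Phi_\omega(\lambda^t)\le
\mathcal E:=4C_2\beta^2\ell^D\qquad\forall k\ge0 .
\end{equation}

\smallskip\noindent\emph{Step 3: counting high rows at the next scale.} Put
$n=\ell^2/4$. By \eqref{eq:U}, some $t_0\in\{1,\dots,n\}$ has
$\Phi_\omega(\lambda^{t_0})\le\mathcal E/n$. Summing \eqref{eq:e1} from $t_0$ on and
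using \eqref{eq:wn}, we obtain
\[
\sum_{k\ge n}\|x^{k+1}-x^k\|_\omega^2\le
4\bigl(\mathcal E/n+2\theta^2\mathcal E\bigr)=6\mathcal E/n .
\]
Together with Lemma~\ref{lem:fr} and \eqref{eq:U}, this gives
\begin{equation}\label{eq:J}
\sum_j\omega_jJ_j\le(C_1+6)\mathcal E,\qquad
J_j:=\sum_{k\ge n}\Bigl(\psi(x_j^k)+n\,(x_j^{k+1}-x_j^k)^2\Bigr).
\end{equation}
Let $j$ be $(\ell/2)$-high, so that $|x_j^k|>n/C_1$ for some $k\ge n$. There are two
cases.
\begin{itemize}
\item If $|x_j^t|\ge n/(2C_1)$ for $t=k,\dots,k+n$, then, as $n/(2C_1)\ge1$, the
terms with $\psi$ contribute at least $n^2/(2C_1)$ to $J_j$.
\item Otherwise $x_j$ changes by at least $n/(2C_1)$ within $n$ iterations. By the
Cauchy--Schwarz inequality, the other terms contribute at least $n^2/(4C_1^2)$.
\end{itemize}
In both cases $J_j\ge\ell^4/(64C_1^2)$. By \eqref{eq:J}, the ball $\Bc(o,2\ell)$
therefore contains at most $C_3\ell^{D-4}$ rows that are $(\ell/2)$-high, where
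$C_3=768\,C_1^2(C_1+6)C_2B^2$. So $\Bc(o,\ell/2)$ contains at most
$2^DVC_3\ell^{D-4}$ rows that are $(\ell/2)$-marked. Since $o$ was arbitrary,
$\mathcal S(\ell/2)$ holds provided that
\begin{equation}\label{eq:five}
\ell^{\,5-D}\ge2^{D+1}VC_3/\eta .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.} Let $\ell_0$ be the least power of two
that satisfies $\ell_0\ge4h^2$, $\ell_0^2\ge8C_1$ and \eqref{eq:five}. Because $D<5$,
it exists and is size-free, and all larger $\ell$ satisfy the same conditions.
Downward induction by Step~3 gives $\mathcal S(\ell_0)$. Then \eqref{eq:U} and
$\omega_o=1$ yield $|e_o^k|^2\le4C_2\ell_0^D\beta^2$ for every row $o$ and every $k$.
\end{proof}

\subsection{Convergence of the last iterate}

The following theorem is our main result. It bounds the dual error, the primal
error, the infeasibility and the suboptimality.

\begin{theorem}\label{th:main}
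Let Assumptions~\ref{as:f} and~\ref{as:g} hold with $D<5$. Let $(z^k,\lambda^k)$ be
generated by (DG), with $\beta=\dist_\infty(\lambda^0,\Lambda^*)\le B$, and put
\[
\epsilon_k=\beta\exp\Bigl(-\frac{k}{6Lh^2}\Bigr).
\]
Then $\lambda^k$ converges to some $\lambda^\infty\in\Lambda^*$, and there is a
size-free $k_0$ such that for all $k\ge k_0$
\begin{equation}\label{eq:main}
\|\lambda^k-\lambda^\infty\|_\infty\le\epsilon_k,\qquad
\max_i\|z_i^k-z_i^*\|\le\epsilon_k,\qquad
\bigl\|[Gz^k-g]_\DD\bigr\|_\infty\le\epsilon_k .
\end{equation}
Moreover, for these $k$ and every agent $i$,
\[
|f_i(z_i^k)-f_i(z_i^*)|\le\|\nabla f_i(z_i^*)\|\epsilon_k+\frac L2\epsilon_k^2,
\qquad\frac{f^*-d(\lambda^{k+1})}{m}\le\frac{\epsilon_k^2}{2}.
\]
\end{theorem}

\begin{proof}
The case $\beta=0$ is trivial. Otherwise let $\lambda^*$ attain the distance $\beta$.
By Theorem~\ref{th:mp}, Lemma~\ref{lem:bdd} applies with $X=\DD$. This gives the first
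two estimates in \eqref{eq:main}, and also
$\|\lambda^{k+1}-\lambda^k\|_\infty\le\epsilon_k$. If row $j$ is an equality or a
violated inequality, then $\lambda_j^{k+1}-\lambda_j^k=(Gz^k-g)_j$. This proves the
third estimate. The bound on $f_i$ follows from the Lipschitz continuity of
$\nabla f_i$. The bound on the dual gap is \eqref{eq:fejer} with
$\bar\lambda=\lambda^\infty$.
\end{proof}

\begin{remark}
(i) The exponent in \eqref{eq:main} is optimal up to an absolute factor. For one
agent with cost $Lz^2/2$, the constraint $z/h=1$ and $W=1$, each iteration multiplies
the error by $1-1/(Lh^2)$.

(ii) A delay of order at least $B/\delta$ cannot be avoided. In the example of
Section~\ref{sec:mot}, take $M=1$, replace $-z\le1$ by $-z\le\delta$, and start from
$(1+B,B)$. The first step has length at most $\delta/2$, and by nonexpansiveness so do
all later steps. We have not tried to optimize the polynomial that bounds $k_0$.

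(iii) Sections~\ref{sec:w} and~\ref{sec:mp} never use that $s_j=0$ on $\Ac$. One may
therefore fix any threshold $\delta$ and include all rows with $s_j<\delta$ in $\Ac$ and
in the definition of $h$. Theorem~\ref{th:mp} then holds however small the positive
slacks are. By \eqref{eq:U} and \eqref{eq:F}, so does a bound on
$\sum_{k\ge1}\|z_i^k-z_i^*\|^2$ by a size-free multiple of $\beta^2$, for each agent $i$.
\end{remark}

\section{Size dependence above dimension five}\label{sec:low}

In this section we show that the restriction on $D$ comes from the algorithm. The
examples satisfy Slater's condition, and their active rows are mutually orthogonal
equalities.

\begin{theorem}\label{th:low}
For every $D>5$ there are constants $V,L,h,B$ and $c_1>0$ with the following property.
For arbitrarily large $m$ there is a problem with $m$ rows, these parameters,
$\delta=1$ and a unique multiplier $\lambda^*$, on which (DG) started at $\lambda^0=0$
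satisfies
\begin{align*}
\|\lambda^k-\lambda^*\|_\infty&\ge c_1m^{5/(2D)}&&\text{for some }k\ge c_1m^{2/D},\\
\max_i\|z_i^k-z_i^*\|&\ge c_1&&\text{for some }k\ge c_1m^{1/D}.
\end{align*}
\end{theorem}

\begin{proof}
Put $c_0=2^{-146}$, choose an integer $r\ge6$ with $r^{D-5}\ge c_0^{-2}$, and set
\[
K=c_0^{-2}r^5\le r^D,\qquad\ell_n=Kr^n,\qquad L=r^2,\qquad B=72K^{5/2}/c_0 .
\]

\noindent\emph{The network.} Take a complete $K$-ary tree of height $N\ge1$. Its
vertices are rows, which we call \emph{tanks}; the leaves have height $0$. Replace
the edge from each tank of height $n$ to its parent by a path with $\ell_n$ interior
rows, called a \emph{pipe of level $n$}. Then place one scalar agent on each edge of
the subdivided tree.

The subtree whose top is a tank of height $n$ has at most $4K^{n+1}$ rows and
$8K^{n+1}$ vertices. In particular $m\le4Kr^{DN}$. Consider a ball of radius $R\ge1$,
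and let $n\ge0$ be least with $\ell_n>R$. Then $r^n\le R$, so $K^n\le R^D$. The ball
cannot contain both ends of a pipe of level at least $n$. Hence it is covered by one
subtree of height at most $n$ and at most $K+1$ paths with at most $3R$ vertices each.
So Assumption~\ref{as:g} holds with $V=14K$.

\smallskip\noindent\emph{The data.} Give a tank of height $n$ the mass $\mu_j=K^n$, and
a row in a pipe of level $n$ the mass $\mu_j=K^n/\ell_n$. In such a pipe, give the two
end agents the conductance $\gamma_i=K^n/(4\ell_n^2)$, and the other agents
$\gamma_i=K^n/(4\ell_n)$. If agent $i$ joins a lower row $j$ to an upper row $j'$, set
\[
G_{ji}=\sqrt{\gamma_i/\mu_j},\qquad G_{j'i}=-\sqrt{\gamma_i/\mu_{j'}} .
\]
Then $\|G_i\|^2\le1/(2K)$ for end agents and $\|G_i\|^2=1/2$ for the others. Thus
$\sum_{i\sim j}\|G_i\|^2\le1$ for all $j$, and we take $W=I$.

Let $f_i(z)=z^2/2$ for $z\le0$ and $f_i(z)=Lz^2/2$ for $z>0$. If $i$ is adjacent to a
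leaf $j$, add the term $BG_{ji}z$. The leaves are equalities with $g_j=0$, and all other
rows are inequalities with $g_j=1$. Then $z^*=0$, $\delta=1$ and $h=2K$. The unique
multiplier equals $-B$ at the leaves and $0$ elsewhere.

\smallskip\noindent\emph{The iteration.} Put $u_j=(\lambda_j-\lambda_j^*)/\sqrt{\mu_j}$
and $\chi(t)=\max\{t,t/L\}$. Define the upward flow through agent $i$ as
$\gamma_i\chi(u_j-u_{j'})$, where $j$ is its lower and $j'$ its upper row. Since
$z_i=-\sqrt{\gamma_i}\,\chi(u_j-u_{j'})$, Algorithm (DG) becomes
\begin{equation}\label{eq:flow}
u_j^+=\Bigl[u_j+\frac{(\text{flow from below})-(\text{flow to above})}{\mu_j}
-\frac1{\sqrt{\mu_j}}\Bigr]_{\R_+}.
\end{equation}
At the leaves, the last term and the projection are absent. Initially $u=B$ at the
leaves and $u=0$ elsewhere. Because $\sum_{i\sim j}\gamma_i\le\mu_j$, the update is
nondecreasing in every component of $u\in\R^m$. In particular $u$ stays nonnegative.

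\smallskip\noindent\emph{One level of the tree.} Let $n<N$, and put
\[
U=c_0^nB,\qquad T=144\ell_n^2,\qquad\alpha=2c_0U/T .
\]
Suppose that at some time all tanks of height $n$ have $u\ge U$. We claim that $T$
iterations later all tanks of height $n+1$ have $u\ge c_0U$. Our choices of $K$ and $B$
give $\alpha=\sqrt{\ell_n/K^n}$. So $\mu_j^{-1/2}\le\alpha$ in the pipes of level $n$ and
at the tanks of heights $n$ and $n+1$.

At a tank of height $n$, nonnegativity of the neighbours and $L=r^2$ imply
\[
u_j^+\ge\bigl(1-1/(2\ell_n^2)\bigr)u_j-\alpha .
\]
Since $(1-1/(2\ell_n^2))^T\ge2^{-144}=4c_0$, such a tank stays at or above
$4c_0U-\alpha T=\alpha T$ during the next $T$ iterations.

Now consider a tank of height $n+1$, its $K$ children and the $K$ pipes between them.
On these rows define $\underline u_j(t)=\alpha t-q_j$ for $0\le t\le T$. Here $q_j=0$ at
the children, and $q_j$ increases along each pipe in such a way that the flow through
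each agent equals
\[
3\alpha\bigl(K^n+\text{total mass of the rows of this pipe above the agent}\bigr).
\]
These flows are at most $6\alpha K^n$, and the sum of $1/\gamma_i$ along a pipe is at most
$12\ell_n^2/K^n$. Hence $0\le q_j\le72\alpha\ell_n^2=\alpha T/2$. Set $\underline u=0$ at
the row just above the parent, if there is one.

For $\underline u$, the net flow into each pipe row is $3\alpha\mu_j$. The parent also
receives $3\alpha\mu_j$ from below, and it loses at most
$\mu_j\alpha T/(4\ell_{n+1}^2)\le\alpha\mu_j$ to above. So the update \eqref{eq:flow},
applied to $\underline u(t)$, raises the pipe rows and the parent by at least $\alpha$.
We have $\underline u\le u$ at $t=0$, and at the children for all $t\le T$. By
monotonicity and induction, $\underline u(t)\le u$ on all these rows for $t\le T$. At
$t=T$ the parent therefore has $u\ge\alpha T/2=c_0U$, as claimed.

\smallskip\noindent\emph{Conclusion.} Apply the claim for $n=0,\dots,N-1$. At iteration
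$k=144\sum_{n<N}\ell_n^2\ge r^{2N}$, the multiplier of the root is at least
$K^{N/2}c_0^NB=Br^{5N/2}$.

By locality, this multiplier is zero up to iteration $\ell_{N-1}\ge r^N$. So it increases
at some iteration $k\ge r^N$, and at that iteration $(Gz^k)_{\mathrm{root}}>1$. The root row
has norm at most $1$ and $K$ nonzero entries, so $\max_i|z_i^k|\ge K^{-1/2}$. Since
$r^N\ge(m/(4K))^{1/D}$, both statements follow.
\end{proof}

\begin{remark}
The example can be made to use exactly the weights of \cite{NN14}. For each row $j$ with
$\pi_j^2:=1-\sum_{i\sim j}\|G_i\|^2>0$, add an agent with cost $z^2/2$ and a private
constraint $\pi_jz\le1$. Join this agent to $j$ by an edge with zero coefficient. The new
variables stay at zero, the old iterates are unchanged, and $V$ is at most tripled.
\end{remark}

\section{Distributed implementation}\label{sec:impl}

In (DG), agent $i$ needs the multipliers of its adjacent rows, and row $j$ needs the terms
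$G_{ji}z_i$ of its adjacent agents. None of $V,D,L,h,\delta,B$ is used by the algorithm. By
Theorem~\ref{th:main}, for $D<5$ and fixed parameters, a prescribed accuracy at every node
is reached with a bounded number of messages per edge, however large the network is.

If $B$ is known, the overshoot of Section~\ref{sec:low} can be prevented locally. Let each
row clip its multiplier, that is, iterate $T_X$ with
$X=\{\lambda\in\DD:\|\lambda-\lambda^0\|_\infty\le B\}$. Lemma~\ref{lem:bdd}, with $\beta=B$
and $\Gamma=2$, then gives size-free linear convergence for every $D$. If all the parameters
are known, this can be combined with the usual restart scheme \cite{NNG}.

\begin{corollary}\label{cor:acc}
Let $D$ be arbitrary, and suppose that the nodes know $V,D,L,h,\delta$ and $B$. For
$0<\epsilon<B$, a distributed dual method attains $\max_i\|z_i-z_i^*\|\le\epsilon$ within
$k_1+O(\sqrt L\,h\log(B/\epsilon))$ iterations, where $k_1$ is size-free.
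\end{corollary}

\begin{proof}
After a size-free number of clipped iterations, $|(G(z-z^*))_j|<\delta/2$ for all $j$. Each
row can then decide from its own slack whether it belongs to $\Ic$. Delete those rows. The
solution $z^*$ is unchanged, and for the reduced problem Lemma~\ref{lem:qg} gives
$\dist(\lambda,\Lambda^*)^2\le4Lh^2\Phi(\lambda)$ on the whole dual domain.

The fast gradient method of \cite{Ne}, in the distributed form of \cite{NN14}, is local.
Started at $\lambda$, it returns after $n$ iterations a point whose gap is at most
$2\dist(\lambda,\Lambda^*)^2/n^2$. With $n=\lceil6\sqrt L\,h\rceil$, each such run halves the
Euclidean distance to $\Lambda^*$. Perform $t$ consecutive runs, starting from the active
components of $\lambda^0$. Truncating the initial error outside $\Bc(i,2nt+1)$, as in
Lemma~\ref{lem:bdd}, gives
\[
\|z_i-z_i^*\|\le2^{-t}V^{1/2}(2nt+1)^{D/2}B .
\]
The right side is at most $2^{-t/2}B$ once $t$ exceeds a size-free number.
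\end{proof}

\end{document}
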